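# Almost Sure Superlinear Convergence of a Perturbed Multi-step Levenberg-Marquardt Method under an Index Condition and No Error Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study an adaptive multi-step Levenberg-Marquardt (LM) method with parameter $\lambda_k=\mu_k\|F_k\|^\delta$, $\delta\in(0,1)$, and a random perturbation of arbitrarily high order in the step length. For every $C^3$ system, with probability one, a bounded run whose residual tends to zero either converges superlinearly or accumulates at a solution that violates the index condition of Agrachev and Sarychev. No error bound is assumed. The index condition, which singular solutions can satisfy only in underdetermined systems, is exact in the following sense: whenever it fails, some system with one more unknown and the same quadratic Taylor polynomial has an open set of sublinearly convergent runs. The perturbation cannot be omitted for $C^3$ maps. We apply the results to strictly feasible semidefinite systems written with a square factor.**

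***Index Terms*—adaptive multi-step LM method, singular solutions, Hölderian local error bound, index condition.**

## I. Introduction

We consider the system

$$F(x)=0,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is of class $C^3$, with Jacobian $J$ and solution set $X^*$. Norms are Euclidean or spectral. We write $\phi=\frac12\|F\|^2$, $g=J^TF$ and $w\cdot F''=\sum_iw_i\nabla^2F_i$.

### A. Related Works

The LM method converges quadratically under the Lipschitzian local error bound [2], [3]. Multi-step variants use one Jacobian for several steps [4], [5], and exponents $\delta<1$ appear in [6]. Ahookhosh et al. [7] proved superlinear convergence under Hölderian bounds on the residual, for certain orders above $1/2$.

For more degenerate solutions, Izmailov, Kurennoy and Solodov [8] showed that a 2-regular singular solution attracts the LM method with a large exponent from an open set, at a linear rate. Faster methods rely on additional structure, such as constant rank [9], corank one [10] or alignment conditions [11]. For asymmetric low-rank problems, gradient descent is known to converge linearly from suitable initial points despite singular solutions [12], [13].

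Descent methods also avoid strict saddles of $\phi$ [14]–[17]. Those theorems do not apply at a solution of (1), where $\nabla^2\phi=J^TJ$ is positive semidefinite.

### B. Motivation

Zeng and Zhou [1] proposed an adaptive multi-step LM method and stated that it converges superlinearly under the Hölderian bound

$$c\cdot\operatorname{dist}(x,X^*)\le\|J(x)^TF(x)\|^\gamma\tag{2}$$

of any order $\gamma\in(0,1]$. Their proof uses (2) with $\gamma=1$, for instance in their inequality (45), and the general statement is false. The map $F(x)=x^2$ satisfies (2) with $\gamma=1/3$. A step from $y\in(0,x]$ with the Jacobian $2x$ has length $2xy^2/(4x^2+\lambda)\le y/2$, whatever $\lambda\ge0$ is.

The question behind [1] remains: when does a plain multi-step LM iteration converge superlinearly although the usual error bound fails? We show that slow convergence is unstable unless $\phi$ is asymptotically convex at the scale of the residual. The relevant quantity is

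$$\kappa(x)=\frac{\text{smallest eigenvalue of }\nabla^2\phi(x)}{\|F(x)\|}.$$

*Definition 1.1:* Let $x^*\in X^*$ and $\ell=m-\operatorname{rank}J(x^*)$. The *index condition* holds at $x^*$ if, for every nonzero $w\in\ker J(x^*)^T$, the form $w\cdot F''(x^*)$ is negative definite on some $\ell$-dimensional subspace of $\ker J(x^*)$.

This is the Agrachev–Sarychev sufficient condition for local openness of $F$; see [18, Ch. 20]. It is vacuous if $\ell=0$. Otherwise it requires $n-m\ge\ell$. If $F$ takes values in a subspace, that subspace may replace $\mathbb R^m$.

We prove three results for Algorithm 1 below.

1. Almost surely, a bounded run with $F(x_k)\to0$ either converges with Q-order at least $\min\{2,1+t\delta\}$, where $t$ is the maximal number of steps per Jacobian, or satisfies $\limsup\kappa(x_k)\ge0$ and accumulates at a solution violating the index condition (Theorem 3.1). This holds for all $m$ and $n$, with no assumption on the corank, the order of degeneracy or the shape of $X^*$.
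2. The index condition cannot be weakened if additional unknowns may enter at third order (Theorem 4.1).
3. Without the perturbation, the first result fails on an open set of starting points for some $C^3$ map (Theorem 4.2).

The main difficulty comes from runs along which the residual is much smaller than the squared distance to the limit, and from runs with no limit. No Taylor polynomial need describe them. We show that they contain long stretches on which the rescaled problem is almost constant. There we use a coupling of two runs, an idea due to Jin et al. [17]. The remaining slow runs are treated in polar coordinates, as in work on Thom's gradient conjecture [19].

Section II gives the algorithm and its global convergence. Section III proves the main theorem. Section IV contains examples and the two sharpness results, and Section V concludes.

## II. The algorithm and its global convergence

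The algorithm differs from that of [1] in three ways. The parameter is based on the residual, as in [5]. The ratio is cumulative, as in [4]. The trial point is perturbed.

**Algorithm 1.**

Step 0. Choose $x_1$, $\delta\in(0,1)$, an integer $t\ge1$, $\mu_1\ge\mu_0>0$, $m_1>1>m_2>0$, $0<p_0<p_1<p_2<p_3<1$, $\nu>0$ and $N\ge2$. Let $\xi_1,\xi_2,\dots$ be independent and uniform in the unit ball. Set $k=1$.

Step 1. If $J_k^TF_k=0$, stop. Otherwise set $\lambda_k=\mu_k\|F_k\|^\delta$ and $y_0=x_k$.

Step 2. For $j=0,1,\dots$, solve $(J_k^TJ_k+\lambda_kI)d_j=-J_k^TF(y_j)$, set $y_{j+1}=y_j+d_j$, and compute

$$Pred=\sum_{i\le j}\big(\|F(y_i)\|^2-\|F(y_i)+J_kd_i\|^2\big),\qquad Ratio=\frac{\|F_k\|^2-\|F(y_{j+1})\|^2}{Pred}.$$

Leave the loop with $y=y_{j+1}$ when $Ratio<p_2$ or $j=t-1$.

Step 3. If $Ratio<p_0$, set $x_{k+1}=x_k$. Otherwise let $\hat y=y+\nu\|d_0\|^N\xi_k$. Set $x_{k+1}=\hat y$ if $\|F_k\|^2-\|F(\hat y)\|^2\ge p_0Pred$, and $x_{k+1}=y$ if not.

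Step 4. Set $\mu_{k+1}$ equal to $m_1\mu_k$ if $Ratio<p_1$, to $\max\{m_2\mu_k,\mu_0\}$ if $Ratio>p_3$, and to $\mu_k$ otherwise. Increase $k$ and go to Step 1.

One pass through Steps 1–4 is a *cycle*. It is *regular* if $\mu_k=\mu_0$, all $t$ steps are taken and $\hat y$ is accepted. We write $d^k$ for the first step of cycle $k$.

For a single cycle from $x$ to $x_+$ we drop $k$ and put

$$\rho=\|F(x)\|,\quad h=\rho/\lambda,\quad d=d_0,\quad M=J^TJ+\lambda I,\quad K=\lambda(JJ^T+\lambda I)^{-1},$$

$$\|e\|_x=\big(\|e\|^2+\|Je\|^2/\lambda\big)^{1/2},\qquad s=\lambda\|d\|_x=\max_{\|e\|_x=1}g^Te.$$

The linearized residuals satisfy

$$R_j:=F(y_j)+Jd_j=KF(y_j),\qquad\lambda d_j=-J^TR_j.\tag{3}$$

The singular value decomposition gives

$$\|\lambda M^{-1}e\|_x\le\|e\|,\qquad\|M^{-1}J^Ta\|_x\le\frac{\|a\|}{\sqrt\lambda},\qquad\|d\|_x\le\frac{\rho}{\sqrt\lambda}=\sqrt{\rho h}.\tag{4}$$

The letters $C,c$ denote positive constants, and $a\asymp b$ means $cb\le a\le Cb$.

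*Lemma 2.1:* Let $x$ range over a bounded set and let $h$ be small enough.

(a) $\|d_j\|_x\le(1+Ch)\|d\|$ for $j\ge1$. Moreover $F(y_{j+1})=R_j+O(\|d\|^2)$ and $F(x_+)=R_{t-1}+O(\|d\|^2)$.

(b) Every ratio is $1+O(h)$, all $t$ steps are taken, and $\hat y$ is accepted. Also

$$\rho^2-\rho_+^2\asymp s^2/\lambda,\qquad\|x_+-x\|\le C\|d\|,\qquad\|J(x_+-x)\|\le Cs/\sqrt\lambda.$$

(c) $s_+\le(1+Ch)s$.

*Proof:* By induction and Taylor's formula, $F(y_{j+1})=R_j+O(\|d\|^2)$. Hence

$$d_{j+1}=\lambda M^{-1}d_j+M^{-1}J^TO(\|d\|^2).$$

Now (4) and $\|d\|/\sqrt\lambda\le h$ bound $d_{j+1}$ as claimed. The perturbation is $O(\|d\|^2)$, and all $R_j$ are $O(\rho)$.

The $j$th term of $Pred$ equals $\|Jd_j\|^2+2\lambda\|d_j\|^2$, so $Pred\asymp s^2/\lambda$. With or without the perturbation, the actual reduction differs from $Pred$ by $O(\rho\|d\|^2)=O(hs^2/\lambda)$. This proves (a) and (b).

Finally, $g_+=-\lambda d_{t-1}+J^TO(\|d\|^2)+O(\rho\|d\|)$, so $g_+^Te\le(1+Ch)s\|e\|_x$. Since $\lambda_+\le\lambda$ and $\|J_+-J\|\le Ch\sqrt\lambda$, we have $\|e\|_x\le(1+Ch)\|e\|_{x_+}$. This gives (c). ∎

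Parts (b) and (c) have the following consequence. If the cycles from $k'$ to $k$ are regular, $\rho_{k'}\asymp\rho_k$ is small and $k-k'\asymp1/h_k$, then

$$s_k^2\le C\rho_k(\rho_{k'}^2-\rho_k^2).\tag{5}$$

*Theorem 2.1:* Every bounded infinite run satisfies $\liminf\|J_k^TF_k\|=0$. If also $\rho_k\to0$, all but finitely many cycles are regular.

*Proof:* Suppose $\|g_k\|\ge c$. Then $\rho_k\ge c$. A large $\mu_k$ makes $h_k$ small, so $\mu_k$ is bounded by Lemma 2.1(b). Thus infinitely many cycles have $Ratio\ge p_1$. Each lowers $\rho^2$ by at least $p_0g^TM^{-1}g\ge c$, which is impossible.

If $\rho_k\to0$, then $h_k\le\rho_k^{1-\delta}/\mu_0\to0$, and Lemma 2.1(b) gives the second claim. ∎

## III. Local convergence rate

Call a run *admissible* if it is infinite and bounded and $\rho_k\to0$. We ignore its finitely many irregular cycles.

We shall compare regular cycles from $x$ and $x'=x+e$ that use the same $\xi$. Primes refer to the second cycle. Put $e_j=y_j'-y_j$, $e_+=x_+'-x_+$ and

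$$f_j=F(y_j')-F(y_j)-Je_j+(J'-J)d_j',\qquad b_j=(J'-J)^TR_j'+(\lambda'-\lambda)d_j'.$$

Subtracting the equations (3) gives

$$R_j'-R_j=Je_{j+1}+f_j,\qquad\lambda(e_{j+1}-e_j)=-J^T(R_j'-R_j)-b_j.\tag{6}$$

Consequently,

$$\begin{aligned}
\|e_{j+1}\|_x&\le\|e_j\|+\|f_j\|/\sqrt\lambda+\|b_j\|/\lambda,\\
\|f_j\|&\le C(\|d\|+\|d'\|+\|e_j\|)(\|e_j\|+\|e\|),\\
\|e_+-e_t\|&\le C(\|d\|+\|d'\|)\|e_1-e\|.
\end{aligned}\tag{7}$$

For $\varrho=2^{-l}$, the *level* $\varrho$ consists of the indices with $\varrho/2<\rho_k\le\varrho$. The *length* of a set of indices is the sum of the corresponding $\|d^k\|$. An admissible run is *flat* if, for some $\eta\in(0,1/2)$, infinitely many levels have length at least $\varrho^{1/2-\eta}$.

### A. Flat Runs

Let $n_k=\lceil h_k^{-1}\log^2(1/\|d^k\|)\rceil$. An index $k$ is *$\varepsilon$-calm* if, for all $k\le i\le k+n_k$, cycle $i$ is regular and

$$\|x_i-x_k\|\le\varepsilon\sqrt{\rho_k},\qquad s_i\le\varepsilon\rho_k^{3/2}.$$

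*Lemma 3.1:* For every $\varepsilon>0$, a flat run has infinitely many $\varepsilon$-calm indices.

*Proof:* Take a level of length at least $\varrho^{1/2-\eta}$ with $\varrho$ small, and put $\bar h=\varrho^{1-\delta}/\mu_0$. On this level $h_k\asymp\bar h$ and $\|d^k\|=o(\sqrt\varrho)$.

Cut the level into groups of three consecutive segments, discarding a remainder. Give each segment a length in $[\varepsilon'\sqrt\varrho,2\varepsilon'\sqrt\varrho]$. Choose $\varepsilon'$ so small, relative to $\varepsilon$, that the first inequality defining calmness holds inside each group. Constants may now depend on $\varepsilon$.

There are at least $c\varrho^{-\eta}$ groups, so in one of them $\rho^2$ decreases by at most $C\varrho^{2+\eta}$. In this group $\sum\|d^k\|^2\le C\varrho^{1+\eta}\bar h$ by Lemma 2.1(b). By the Cauchy–Schwarz inequality, each of its segments has at least $c\varrho^{-\eta}/\bar h$ indices. Hence (5) gives $s_k^2\le C\varrho^{3+\eta}$ on its second and third segments.

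For $k$ in the second segment, let $\tau_k$ be $\bar h$ times the number of later indices in the group. Then $\tau_k\ge c\varrho^{-\eta}$ and $\sum_k\bar h\tau_k^{-2}\le C\varrho^\eta$. The segment has length at least $\varepsilon'\sqrt\varrho$, so some $k$ in it satisfies

$$\|d^k\|\ge\bar h\sqrt\varrho\,\tau_k^{-2}.$$

For this $k$ we have $n_k\bar h=O(\log^2\tau_k)<\tau_k$. Its whole window lies in the group, so $k$ is $\varepsilon$-calm. ∎

*Lemma 3.2:* Let $\Omega$ be bounded and $\kappa_0>0$. There are $\varepsilon,\bar\rho>0$ such that, if $x_k\in\Omega$, $\rho_k\le\bar\rho$ and $\kappa(x_k)\le-\kappa_0$, then

$$\Pr(k\text{ is }\varepsilon\text{-calm}\mid\xi_1,\dots,\xi_{k-1})\le\|d^k\|^2.$$

*Proof:* We choose $\varepsilon$ first and $\bar\rho$ afterwards. In this proof $\rho=\rho_k$, $h=h_k$ and

$$A=J_k/\sqrt\rho,\qquad B=(F_k/\rho)\cdot F''(x_k),\qquad H=A^TA+B=\nabla^2\phi(x_k)/\rho.$$

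*The data are almost constant on a calm window.* Let $a=x_i-x_k$. Then $F_i-F_k=J_ka+O(\varepsilon^2\rho)$, so $\|J_ka\|\le3\rho$ and $\|a\|_{x_k}\le2\varepsilon\sqrt\rho$. It follows that

$$F_k^T(F_i-F_k)=g_k^Ta+O(\varepsilon^2\rho^2)=O(\varepsilon^2\rho^2).$$

Since $\|F_i\|\le\|F_k\|$, this implies $F_i=F_k+O(\varepsilon\rho)$. Thus every cycle of the window has

$$\lambda=(1+O(\varepsilon))\lambda_k,\quad J=J_k+O(\varepsilon\sqrt\rho),\quad R_j=F_k+O(\varepsilon\rho),\quad\|d_j\|\le C\varepsilon h\sqrt\rho.$$

All the norms $\|\cdot\|_{x_i}$ agree up to a factor $1+O(\varepsilon)$.

*A spectral splitting.* Put $\vartheta=\kappa_0/(4n+4)$. Choose $\alpha\in[\kappa_0/2,\kappa_0)$ at distance at least $\vartheta$ from the spectrum of $-H$. Let $P\ne0$ be the spectral projector of $H$ for the eigenvalues below $-\alpha$, and let $P^\perp=I-P$. Since $H\succeq B$, both $HP$ and $AP$ are bounded. Define

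$$V(e)=\|Pe\|^2-\|P^\perp e\|^2.$$

*One cycle.* Consider two runs for which $k$ is calm and which differ only in $\xi_k$. Suppose that at a later cycle of the window their difference satisfies

$$V(e)\ge0,\qquad\|e\|_x\le2\|e\|.\tag{8}$$

Use the inequality $\|F(x')\|\ge\|F(x)\|+g(x)^Te/\|F(x)\|-C\|e\|^2$ and its counterpart with $x$ and $x'$ exchanged. They give $|\lambda'-\lambda|\le C\varepsilon\lambda\|e\|/\sqrt\rho$. By (7) and induction on $j$,

$$\|f_j\|\le C\varepsilon\sqrt\rho\|e\|,\qquad b_j=\rho\big(Be+O(\varepsilon\|e\|)\big),\qquad\|e_{j+1}\|_x\le(1+C\sqrt h)\|e\|.$$

In particular $\sqrt h\|Ae_{j+1}\|\le C\|e\|$. With $\Delta_j=e_{j+1}-e_j$, equation (6) becomes

$$\Delta_j=-\frac\rho\lambda\big(He_{j+1}+B(e-e_{j+1})+E_j\big),\tag{9}$$

where, for every vector $a$,

$$|a^TE_j|\le C\varepsilon(\|e\|+\|Ae_{j+1}\|)(\|a\|+\|Aa\|).$$

Let $W_j=e_{j+1}^TP^\perp(H+\alpha I)P^\perp e_{j+1}\ge0$. Then $\|AP^\perp e_{j+1}\|^2\le W_j+C\|e\|^2$. Testing (9) on the range of $P$ gives

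$$\|P\Delta_j\|\le C\sqrt h\|e\|,\qquad\|P\Delta_j\|^2\le Ch^2(\|e\|^2+W_j).$$

Hence $\|Pe_{j+1}\|^2\ge\|e\|^2/3$, and

$$V(e_{j+1})=2\|Pe_{j+1}\|^2-\|e_{j+1}\|^2\ge-C\sqrt h\|e\|^2.$$

Put $a=(P-P^\perp)e_{j+1}$. Then

$$V(e_{j+1})-V(e_j)=2a^T\Delta_j+\|\Delta_j\|^2-2\|P\Delta_j\|^2,$$

$$-a^THe_{j+1}\ge\alpha V(e_{j+1})+\vartheta\|Pe_{j+1}\|^2+W_j,\qquad|a^TE_j|\le C\varepsilon(\|e\|^2+W_j).$$

For small $\varepsilon$ and $h$, these estimates and (9) yield

$$V(e_{j+1})-V(e_j)\ge\tfrac12\vartheta h\|e\|^2+\|\Delta_j\|^2-Ch\|e\|\,\|e_{j+1}-e\|.$$

Sum over $j$. The last terms total at most $\sum_j\|\Delta_j\|^2+Ch^2\|e\|^2$ in absolute value. By (7), $\|e_+-e_t\|\le C\varepsilon h\sqrt\rho\|e\|$. Therefore

$$V(e_+)\ge V(e)+\tfrac14\vartheta h\|e\|^2\ge(1+\vartheta h/4)V(e).$$

Also $\|e_+\|\ge\|Pe_+\|\ge(2^{-1/2}-C\sqrt h)\|e\|$ and $\|e_+\|_{x_+}\le(1+C\varepsilon+C\sqrt h)\|e\|$. So (8) is reproduced.

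*Conclusion.* Suppose the two values $\xi_k,\xi_k'$ differ by a vector in the range of $P$. Then (8) holds at cycle $k+1$. The runs are at distance at most $1$ at the end of the window, so

$$(1+\vartheta h/4)^{n_k-1}\nu^2\|d^k\|^{2N}\|\xi_k-\xi_k'\|^2\le1.$$

Thus $\|\xi_k-\xi_k'\|\le\exp(-c\log^2(1/\|d^k\|))$. Fix the later perturbations and a direction in the range of $P$. On each line in that direction, the values of $\xi_k$ making $k$ calm lie in an interval of this length. Fubini's theorem completes the proof, since $\|d^k\|$ is small. ∎

### B. Runs That Are Not Flat

For a solution $x^*$, let $J_*=J(x^*)$ and $\mathcal N=\ker J_*$. Let $P_{\mathcal N}$ and $\Pi$ be the orthogonal projectors onto $\mathcal N$ and $\ker J_*^T$. On $\mathcal N$ define

$$Q(z)=\tfrac12\Pi F''(x^*)[z,z],\qquad q(z)=\tfrac12\|Q(z)\|^2.$$

Write $r_k=\|x_k-x^*\|$ and $D_k=x_{k+1}-x_k$.

*Lemma 3.3:* An admissible run that is not flat converges to a solution $x^*$, and one of the following holds.

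(i) $r_{k+1}\le Cr_k^{\min\{2,1+t\delta\}}$.

(ii) There is a unit vector $v\in\mathcal N$ with $q(v)>0$ and $\nabla q(v)=4q(v)v$ such that

$$\frac{x_k-x^*}{r_k}\to v,\qquad\frac{F_k}{r_k^2}\to Q(v),\qquad\frac{D_k}{\|D_k\|}\to-v.$$

In case (ii) we call the run a *ray run*.

*Proof:* Summing the lengths of the levels shows that the run converges. It also shows that, for every $\eta>0$,

$$\rho_k\ge r_k^{2+\eta}\quad\text{for large }k.\tag{10}$$

Take $x^*=0$ and write $x=z+u$ with $z\in\mathcal N$ and $u\perp\mathcal N$.

*The dichotomy.* We have $J=J_*+O(r)$ and $\rho\le Cr$. If $\|y_j\|\le Cr$, then (3) gives

$$\|P_{\mathcal N}d_j\|\le Crh,\qquad J_*^TR_j=-\lambda d_j+O(r^2),\qquad R_j=J_*y_{j+1}+O(r^2+r\|d_j\|).$$

Insert $\|d_j\|\le\|u(y_j)\|+\|u(y_{j+1})\|+Crh$. This gives

$$\|u(y_{j+1})\|\le C(\lambda\|u(y_j)\|+r^2),\tag{11}$$

and the induction on $j$ continues. The perturbation is both $O(r^2)$ and $O(rh)$. Thus

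$$\|z_+-z\|\le Crh,\qquad\|u_+\|\le C(\lambda^t\|u\|+r^2).$$

If $\|z_k\|\le\|u_k\|$ for all large $k$, then (i) follows from $\lambda\le Cr^\delta$. Otherwise $\|z_k\|>\|u_k\|$ at some late index, and this inequality persists. Then $r_{k+1}/r_k\to1$, $u_k=O(r_k^2)$ and $\rho_k=O(r_k^2)$. We now consider this case.

*The reduced iteration.* By (10), $\mu_0r^{1+\delta}\le\lambda\le Cr^{2\delta}$. The map $X\mapsto(I+XX^T)^{-1}$ is 1-Lipschitz. So, with $\beta=\min\{\delta,(1-\delta)/2\}$,

$$K=\Pi+O(\lambda+r/\sqrt\lambda)=\Pi+O(r^\beta).$$

Since $\|d\|\le Cr^{1+\beta}$, Taylor's formula and (3) give

$$R_j=Q(z)+O(r^{2+\beta}),\qquad\lambda P_{\mathcal N}d_j=-\nabla q(z)+O(r^{3+\beta}).\tag{12}$$

Also $F(x_+)=Q(z)+O(r^{2+\beta})$, and the perturbation is $O(r^4/\lambda)$.

Put $v_k=z_k/\|z_k\|$ and $\omega_k=t\|z_k\|^2/\lambda_k=O(r_k^{2\beta})$. Let $\nabla_S$ be the gradient on the unit sphere of $\mathcal N$. Then

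$$\begin{aligned}
v_{k+1}&=v_k-\omega_k\big(\nabla_Sq(v_k)+O(r_k^\beta)\big),\\
\log\|z_{k+1}\|&=\log\|z_k\|-\omega_k\big(4q(v_k)+O(r_k^\beta)\big).
\end{aligned}\tag{13}$$

By (10), $q(v_k)\ge r_k^{\beta/4}$ for large $k$. Set

$$\Psi_k=q(v_k)+\|z_k\|^\beta,\qquad\chi_k=\|\nabla_Sq(v_k)\|+r_k^{5\beta/8}.$$

Equations (13) imply

$$\Psi_k-\Psi_{k+1}\ge c\,\omega_k\chi_k^2,\qquad\|v_{k+1}-v_k\|\le C\omega_k\chi_k.$$

Let $q_\infty=\lim\Psi_k$. We apply the Łojasiewicz inequality to the polynomial $q$ on the sphere and follow the argument of [20]. There is $\theta\in[5/8,1)$ with $|q-q_\infty|^\theta\le C\|\nabla_Sq\|$ wherever $|q-q_\infty|$ is small. Hence $(\Psi_k-q_\infty)^\theta\le C\chi_k$, and by concavity

$$(\Psi_k-q_\infty)^{1-\theta}-(\Psi_{k+1}-q_\infty)^{1-\theta}\ge c\,\omega_k\chi_k.$$

So $\sum\omega_k\chi_k<\infty$, and $v_k$ converges to some $v$.

If $q_\infty=0$, then $q(v_k)\le C\chi_k$, and (13) contradicts $z_k\to0$. Thus $q(v)>0$. Equation (13) also forces $\sum\omega_k=\infty$, whence $\nabla_Sq(v)=0$. This proves the first two limits in (ii).

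Now $\omega_k\asymp h_k\asymp r_k^{2-2\delta}$, and (13) gives $h_k\asymp1/k$. Applying (5) with $k'=\lfloor k/2\rfloor$ yields $s_k\le Cr_k^3$. By Lemma 2.1(b), $J_*D_k=o(r_kh_k)$. On the other hand,

$$P_{\mathcal N}D_k=-\omega_k\|z_k\|\big(4q(v)v+o(1)\big).$$

This proves the third limit. ∎

*Lemma 3.4:* With probability zero, the run is a ray run for which $\nabla^2q(v)$ has a negative eigenvalue.

*Proof:* Fix such a run and keep the notation above. On $\mathcal N$ put

$$L=\nabla^2q(v)-8\delta q(v)vv^T.$$

Since $\nabla^2q(v)v=12q(v)v$, the vector $v$ is an eigenvector of $L$ with positive eigenvalue, and $L=\nabla^2q(v)$ on $v^\perp$. Let $P\ne0$ project $\mathbb R^n$ orthogonally onto the negative spectral subspace of $L$. Then $Pv=0$.

Let $\mathcal C_k$ consist of the points $x'=x_k+e$ for which $\zeta=P_{\mathcal N}e$ satisfies

$$0<\|e\|\le2\|\zeta\|\le2\varepsilon r_k,\qquad\|\zeta-P\zeta\|\le\|P\zeta\|,\qquad\|(I-\Pi)(F(x')-F_k)\|\le\varepsilon r_k\|\zeta\|.$$

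Here $\varepsilon$ is small, $k$ is large depending on $\varepsilon$, and the constants below do not depend on $\varepsilon$.

The map $(I-\Pi)J_k$ is invertible from $\mathcal N^\perp$ onto the range of $J_*$. So there is a direction $e$ with $(I-\Pi)J_ke=0$ and $0\ne\zeta=P\zeta$. Therefore $\mathcal C_k$ contains a truncated open cone with vertex $x_k$.

*One cycle.* For $x'\in\mathcal C_k$, Taylor's formula gives $e-\zeta=O(r\|\zeta\|)$ and

$$F(x')-F(x)=Q'(z)\zeta+O(\varepsilon r\|\zeta\|),\qquad\frac{\lambda'-\lambda}{\lambda}=\delta\frac{\nabla q(z)^T\zeta}{2q(z)}+O\Big(\frac{\varepsilon\|\zeta\|}{r}\Big).\tag{14}$$

Estimates (11) and (12) apply at both $x$ and $x'$. In particular all steps are $O(rh+r^2)$, which is both $o(r)$ and $o(h)$. Hence $\|b_j\|\le C(r^2+\lambda r)\|\zeta\|$, and (7) gives $e_j=O(\|\zeta\|)$.

Solving (6) for the residuals gives

$$R_j'-R_j=K\big(F(y_j')-F(y_j)+(J'-J)d_j'\big)-KJb_j/\lambda.$$

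The last term is $o(r\|\zeta\|)$, because $\|KJ\|\le\sqrt\lambda$. Moreover,

$$F(y_{j+1})-R_j=\int_0^1\big(J(y_j+\tau d_j)-J\big)d_j\,d\tau,$$

and this quantity differs between the two cycles by $o(r\|\zeta\|)$. The same is true of the effect of the perturbation on $F$. Since $K\to\Pi$, induction shows that $R_j'-R_j$, $F(y_{j+1}')-F(y_{j+1})$ and $F(x_+')-F(x_+)$ all equal

$$\Pi\big(F(x')-F(x)\big)+o(r\|\zeta\|).\tag{15}$$

Now project the second equation of (6) onto $\mathcal N$. Up to errors $O(\varepsilon r^2\|\zeta\|)$, equations (12), (14) and (15) give

$$\begin{aligned}
P_{\mathcal N}J^T(R_j'-R_j)&=Q'(z)^TQ'(z)\zeta,\\
P_{\mathcal N}b_j&=P_{\mathcal N}\big(Q(z)\cdot F''(0)\big)\zeta-\delta\frac{\nabla q(z)\nabla q(z)^T}{2q(z)}\zeta.
\end{aligned}$$

Their sum is $\|z\|^2(L\zeta+O(\varepsilon\|\zeta\|))$. The perturbation changes $\zeta$ by $o(h\|\zeta\|)$. Thus

$$\zeta_+=\zeta-\omega_k\big(L\zeta+O(\varepsilon\|\zeta\|)\big).$$

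For small $\varepsilon$ it follows that

$$\|P\zeta_+\|\ge(1+c\,\omega_k)\|P\zeta\|\ge\|\zeta_+-P\zeta_+\|.$$

By (15), the condition on $I-\Pi$ is reproduced, and it implies $e_+-\zeta_+=O(r\|\zeta\|)$. So $x_+'\in\mathcal C_{k+1}$ unless $\|\zeta_+\|>\varepsilon r_{k+1}$.

*The second run must turn.* Continue from $x'$ with regular cycles and the same perturbations. Since $\|P\zeta\|$ increases and $r_i\to0$, the second run leaves the sets $\mathcal C_i$. At the index $i$ just before it first leaves, $\|\zeta\|\ge\varepsilon r_i/2$. Therefore

$$\|P(D_i'-D_i)\|\ge c\,\varepsilon\omega_ir_i,\qquad\|P_{\mathcal N}D_i\|+\|P_{\mathcal N}D_i'\|\le C\omega_ir_i.$$

Since $Pv=0$, there is $\theta_0>0$, independent of $k$ and $x'$, such that the directions of $D_i$ and $D_i'$ are not both within $\theta_0$ of $-v$.

*Measure.* Take a rational $\theta>0$ and a rational vector $v_0$. Let $\Sigma(k,\theta,v_0)$ be the set of points from which the formulas of a regular cycle, with $\xi_k,\xi_{k+1},\dots$, produce only nonzero displacements with directions within $\theta$ of $-v_0$. Membership is a Borel condition on the point and these perturbations.

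For our run, choose $\theta<\theta_0/2$, then $v_0$ with $\|v_0-v\|<\theta/2$, and then $k$ large. We obtain $x_k\in\Sigma(k,\theta,v_0)$, while this set misses $\mathcal C_k$. So $x_k$ belongs to the set but is not one of its density points.

By Lebesgue's density theorem such points form a null set, which does not depend on $\xi_{k-1}$. On the event that cycle $k-1$ is regular, $x_k$ is an invertible affine function of $\xi_{k-1}$. Fubini's theorem and a countable union over $(k,\theta,v_0)$ finish the proof. ∎

### C. The Main Theorem

*Theorem 3.1:* Let $F$ be $C^3$ and let $x_1$ be arbitrary. With probability one, if the run of Algorithm 1 is infinite and bounded and $F_k\to0$, then one of the following holds.

(a) The run converges to some $x^*\in X^*$, and

$$\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^{\min\{2,1+t\delta\}}.$$

(b) $\limsup\kappa(x_k)\ge0$, and the index condition fails at some accumulation point of the run.

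*Proof:* Let $\Omega$ be a ball of integer radius about the origin and let $\kappa_0>0$ be rational. Let $\mathcal E_k$ be the event that the hypotheses of Lemma 3.2 hold and $k$ is calm. For every integer $l$, the expected number of indices $k$ for which $\mathcal E_k$ occurs and $\sum_{i\le k}\|d^i\|^2\le l$ is at most $l$. On an admissible run,

$$\sum\|d^k\|^2\le C\sum\rho_k^{-\delta}(\rho_k^2-\rho_{k+1}^2)<\infty.$$

So, almost surely, an admissible run meets only finitely many $\mathcal E_k$. By Lemmas 3.1, 3.3 and 3.4, almost every admissible run satisfies (a) or one of the following.

(F) Along a subsequence, $s_k=o(\rho_k^{3/2})$ and $\liminf\kappa(x_k)\ge0$.

(R) It is a ray run with $\nabla^2q(v)\succeq0$.

In case (F), let $w_k=R_0/\|R_0\|$, computed in cycle $k$. By (3),

$$w_k-F_k/\rho_k\to0,\qquad J_k^Tw_k=o(\sqrt{\rho_k}).\tag{16}$$

The subspace $V_k=\{e:J_ke\in\mathbb Rw_k\}$ has dimension at least $n-m+1$, and on it $\|J_ke\|^2=o(\rho_k)\|e\|^2$. Pass to a subsequence along which $x_k\to x^*$, $w_k\to w$ and $V_k\to V$. Then $J_*^Tw=0$ and $V\subset\mathcal N$, and $w\cdot F''(x^*)$ is positive semidefinite on $V$. Since $\dim\mathcal N=n-m+\ell$, the codimension of $V$ in $\mathcal N$ is at most $\ell-1$. So the index condition fails.

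In case (R), let $w=Q(v)/\|Q(v)\|$ and $B=w\cdot F''(x^*)$. For $e\in\mathcal N$,

$$e^T\nabla^2q(v)e=\|Q'(v)e\|^2+\|Q(v)\|\,e^TBe,\qquad v^TBe=w^TQ'(v)e.\tag{17}$$

Also $Q'(v)v=2Q(v)$. Hence $B$ is positive semidefinite on $\mathbb Rv\oplus\ker Q'(v)$, which has codimension at most $\ell-1$ in $\mathcal N$. Again the index condition fails.

Finally, suppose in case (R) that $\kappa(x_k)\le-\kappa_0<0$ along a subsequence, with corresponding unit eigenvectors $e_k\to e$. Then $\|J_ke_k\|^2\le C\rho_k$, so $e\in\mathcal N$, and $\Pi J_ke_k/r_k\to Q'(v)e$. By (17), $e^T\nabla^2q(v)e<0$, a contradiction. ∎

The next corollary gives a form of the statement of [1] that is true for every order.

*Corollary 3.1:* Suppose (2) holds on a compact set $\Omega$ with some $\gamma>0$, and the index condition holds on $X^*\cap\Omega$. Almost surely, a run that stays in $\Omega$ stops at a solution or satisfies (a). The same is true if (2) is replaced by the assumption that every stationary point of $\phi$ in $\Omega$ solves (1).

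*Proof:* The residuals are nonincreasing, so Theorem 2.1 gives $\rho_k\to0$ on an infinite run. Apply Theorem 3.1. ∎

## IV. Examples and sharpness

The examples in this section are analyzed exactly. No numerical experiments are reported.

### A. Two Classes of Problems

**Problem 1.** The index condition holds whenever every nontrivial combination of the Hessians $\nabla^2F_i$ has at least $m$ negative eigenvalues. For example, it holds at every solution of

$$F_i=a_i^Tb_i+\psi_i(z),\qquad a_i,b_i\in\mathbb R^m,\quad i=1,\dots,m,$$

where $a_i,b_i,z$ are the unknowns and the $\psi_i$ are arbitrary $C^3$ functions. Already for $F=x_1x_2+x_3^p$ with $p\ge3$, the points $(0,0,\tau)$ show that (2) requires $\gamma\le p/(4p-2)<1/3$.

**Problem 2.** Let $F(U)=\mathcal A(UU^T)-b$ with $U$ square, as in [21]. Here $\mathcal A$ is a linear map from symmetric matrices onto $\mathbb R^m$. This case uses (F) and (R) directly.

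*Corollary 4.1:* Suppose $\mathcal A(X_0)=b$ for some $X_0\succ0$. Then almost every admissible run satisfies (a). If the set $\{X\succeq0:\mathcal A(X)=b\}$ is bounded and $\|F(U_1)\|$ is small enough, the run almost surely stops at a solution or satisfies (a).

*Proof:* Put $S_w=\mathcal A^*w$. Then $J^Tw=2S_wU$ and $w\cdot F''[E,E]=2\langle S_wE,E\rangle$. If $U_*$ is a solution and $0\ne w\in\ker J_*^T$, then

$$\langle S_w,X_0\rangle=w^Tb=\langle S_w,U_*U_*^T\rangle=0.$$

So $S_w$ has a negative eigenvalue.

In case (F), pass to a convergent subsequence. Then $S_{w_k}$ has a unit eigenvector $a$ with eigenvalue at most $-c$, and (16) gives $U_k^Ta=o(\sqrt{\rho_k})$. Since $U_k$ is square, $U_kz=o(\sqrt{\rho_k})$ for some unit vector $z$. The direction $az^T$ shows $\limsup\kappa(U_k)<0$ along the subsequence, a contradiction.

In case (R), take $w=Q(v)/\|Q(v)\|$ and a unit eigenvector $a$ of $S_w$ with eigenvalue $\sigma<0$. Then $U_*^Ta=0$. For $z\in\ker U_*$ we have $az^T\in\mathcal N$. Testing $\nabla q(v)=4q(v)v$ with $az^T$ gives

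$$2\sigma\|Q(v)\|\,a^Tvz=4q(v)\,a^Tvz,$$

so $a^Tvz=0$. Thus the map $z\mapsto vz$, from $\ker U_*$ to the quotient by the range of $U_*$, is not onto. These spaces have equal dimension, so $vz=U_*z'$ for some unit $z\in\ker U_*$ and some $z'$. Then $Q'(v)(az^T)=\Pi J_*(az'^T)=0$, and (17) contradicts $\nabla^2q(v)\succeq0$.

Under the boundedness assumption $\phi$ is coercive. Being a polynomial, it has finitely many critical values. The last claim now follows from Theorem 2.1. ∎

### B. Sharpness

Both constructions use maps

$$\hat F(u,\sigma)=\sigma^pw+L(\sigma)u+\tfrac12\Gamma(\sigma)[u,u],\qquad\|w\|=1,\quad L(\sigma)^Tw=0.$$

Here $\sigma$ is a scalar, $L$ and the symmetric bilinear map $\Gamma$ are $C^3$ in $\sigma$, and $p>\max\{16/\delta,4/(1-\delta)\}$ is an integer.

*Lemma 4.1:* Let $\mu\in[\mu_0,\mu_1]$, let $\sigma>0$ be small and let $\|u\|\le\sigma^{p+2}$. Then $h=o(\sigma^4)$, and the points $y_j=(u_j,\sigma_j)$ satisfy

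$$\|u_j\|\le2\|u\|,\qquad R_j=\sigma^p(w+O(\sigma^2)),\qquad\sigma_{j+1}-\sigma_j=-(p+o(1))h\sigma^{p-1},$$

$$\lambda(u_{j+1}-u_j)=-L^T\big(Lu_{j+1}+O(\sigma^{p/2+2}\|u\|)\big)-\sigma^p\big(w\cdot\Gamma+O(\sigma^2)\big)u.\tag{18}$$

*Proof:* We have $\rho=\sigma^p(1+O(\sigma^2))$ and $J^Tw=O(\sigma^{p-1})$, so $Kw=w+O(\sigma^2)$. Inductively $\hat F(y_j)=\sigma^p(w+O(\sigma^2))$, which gives the formula for $R_j$. The last component of (3) then gives $\sigma_{j+1}-\sigma_j$.

Modulo multiples of $w$, we have $R_j=Lu_{j+1}+O((\|d\|+\|u\|)\|u\|)$, and $\|d\|\le\sigma^{p/2+2}$. The other components of (3) therefore give (18). As in (4), equation (18) implies $\|u_{j+1}\|\le\|u_j\|+o(\|u\|)$. ∎

*Theorem 4.1:* Suppose $F(0)=0$ and the index condition fails at $0$. There is a polynomial map $\hat F(u,\sigma)$ on $\mathbb R^{n+1}$ whose quadratic Taylor polynomial at the origin is that of $F(u)$, with the following property. From a nonempty open set of starting points, and for all values of the perturbations, Algorithm 1 converges to the origin with $\|x_{k+1}\|/\|x_k\|\to1$.

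Unknowns that enter only at third order do not affect the index condition. Theorems 3.1 and 4.1 thus identify exactly the quadratic Taylor polynomials that almost surely exclude slow convergence to the origin in all such extensions.

*Proof:* Choose a unit $w\in\ker J_*^T$ such that $B=w\cdot F''(0)$ is positive semidefinite on a subspace $V\subset\mathcal N$ of codimension at most $\ell-1$. Choose a linear map $A$ into $\ker J_*^T\cap w^\perp$ with $\mathcal N\cap\ker A=V$. Put

$$\hat F(u,\sigma)=J_*u+\tfrac12F''(0)[u,u]+\sigma^2Au+(\sigma^p+\sigma\|u\|^2)w.$$

Then $L=J_*+\sigma^2A$ and $w\cdot\Gamma=B+2\sigma I$. We have

$$\|Lu\|^2\ge c\sigma^4\operatorname{dist}(u,V)^2,\qquad u^TBu\ge-\sigma\|u\|^2-C\sigma^{-1}\operatorname{dist}(u,V)^2.$$

So, for small $\sigma$,

$$\tfrac12\|Lu\|^2+\sigma^pu^T(w\cdot\Gamma)u\ge\sigma^{p+1}\|u\|^2.$$

Multiplying (18) by $u_{j+1}$ gives

$$\tfrac\lambda2\big(\|u_{j+1}\|^2-\|u_j\|^2+\|u_{j+1}-u_j\|^2\big)\le-\sigma^{p+1}\|u_{j+1}\|^2+C\sigma^p\|u\|\|u_{j+1}-u\|+C\sigma^{p+2}\|u\|^2.$$

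Sum over $j$ and absorb the middle terms on the right, at a cost $C\sigma^ph\|u\|^2$. This yields $\|u_t\|\le(1-h\sigma/2)\|u\|$.

The perturbation is $O(\|u\|^2+h^2\sigma^{2p-2})=o(h\sigma^{p+3})$. Therefore

$$\sigma_+=\sigma-(tp+o(1))h\sigma^{p-1},\qquad\|u_+\|\le(1-h\sigma/4)\sigma^{p+2}\le\sigma_+^{p+2}.$$

So the region of Lemma 4.1 is invariant, $\sigma_k\downarrow0$ and $\sigma_{k+1}/\sigma_k\to1$. ∎

*Theorem 4.2:* There is a $C^3$ map $\hat F:\mathbb R^5\to\mathbb R^2$ that satisfies the index condition at its zero $0$, and for which Algorithm 1 with $\nu=0$ converges to $0$ with $\|x_{k+1}\|/\|x_k\|\to1$ from a nonempty open set.

*Proof:* Let $\psi_1,\psi_2:\mathbb R\to[0,1]$ be smooth and 1-periodic, with disjoint supports, each equal to $1$ on an interval. Put $a_i(\sigma)=\sigma^8\psi_i(1/\sigma)$ and $a_i(0)=0$. These functions are $C^3$. For $u=(\alpha,\beta)\in\mathbb R^2\times\mathbb R^2$ define

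$$\hat F=\big(\sigma^p+\|\alpha\|^2-\|\beta\|^2,\ \ a(\sigma)^T\beta+2\alpha^T\beta\big).$$

At the origin $\ell=2$, and every nontrivial combination of the two Hessians has two negative eigenvalues. So the index condition holds.

Lemma 4.1 applies with $w=(1,0)$. The first component of $R_j$ is $(1+o(1))\sigma^p$, and the second is $O(\|u\|)$. If $a_i(\sigma)\ne0$, the other coefficient vanishes throughout the cycle. The second component is then

$$a_i(\sigma)\beta_{j+1}^i+O\big(\sigma^{p-1}(|\beta^i|+|\beta_j^i|)+\|u\|^2\big).$$

Since $\sigma^{16}/\lambda\to\infty$, equation (3) gives, up to additive errors $C\|u\|^2/\lambda$,

$$\|\alpha_+\|\le(1-h)\|\alpha\|,\qquad|\beta_+^i|\le(1+Ch)|\beta^i|,\qquad|\beta_+^i|\le\tfrac12|\beta^i|\ \text{ if }\psi_i(1/\sigma)=1.$$

Consider the period in which $1/\sigma\in[l,l+1)$, and put $T=l^{p-3}$. By Lemma 4.1 it has $\asymp T/h$ cycles, and each $\psi_i$ equals $1$ on a fixed fraction of them. For each of $\|\alpha\|$, $|\beta^1|$ and $|\beta^2|$, the product of the factors above is at most $e^{-cT}$ over the period. It is at most $e^{CT}$ over any part of the period.

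Suppose the period begins with $\|u\|=U\le\exp(-c'l^{p-2})$, where $c'(p-2)<c$. By induction, $\|u\|\le2e^{CT}U\le\sigma^{p+2}$ throughout. The additive errors total at most a power of $l$ times $e^{3CT}U^2$, which is $o(e^{-cT}U)$. So the period ends with

$$\|u\|\le2e^{-cT}U\le\exp\big(-c'(l+1)^{p-2}\big).$$

Starting at the beginning of a late period, with $u$ small, gives the required open set. ∎

The restriction on $\delta$ also matters. Let $\delta>1$, $t=1$, $p_1<15/16$ and $F=(x_1^2,x_1x_2)$. Near the ray through $(1,2)$, a cycle gives $x_+=x/2+O(\|x\|^{\min\{2,2\delta-1\}})$, and the ratios tend to $15/16$. An open set of runs therefore converges linearly while staying near that ray. There $\det\nabla^2\phi=3x_1^2(2x_1^2-x_2^2)<0$, so $\limsup\kappa(x_k)<0$. This is the attraction found in [8].

## V. Conclusions

For every $C^3$ system, a bounded run of the perturbed multi-step LM method with vanishing residual is almost surely superlinear unless it accumulates at a solution violating the index condition. No error bound is needed. The index condition is exact among criteria that use two derivatives and allow additional unknowns at third order, and the perturbation is necessary in the $C^3$ class.

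We do not know whether the perturbation can be removed for analytic maps and almost every starting point. We also do not know whether Theorem 3.1 holds for the gradient-based parameter of [1].
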